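\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\LARGE\bf The Gap between Convexity and SOS-Convexity\\ on Subspaces: A Dvoretzky-Type Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo proved that a convex form is sos-convex on every
two-dimensional subspace, and that outside of Hilbert's cases it need not
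be sos-convex on the whole space. We determine how much of the gap remains
when the subspace may be chosen. For each even $d\geq4$, we prove that every
convex form of degree $d$ in $n$ variables is sos-convex on some linear
subspace of dimension at least $c_dn^{2/d}$. This is optimal up to the
constant: there are convex forms that are not sos-convex, and not even sums
of squares, on any subspace of dimension greater than $C_dn^{2/d}$. The
order $n^{2/d}$ is also the answer for sos-convexity of convex polynomials
on affine subspaces. The main tool is a dimension-free inequality that
bounds the Hermite coefficients of order at least two of a convex
polynomial, in operator norm, by its average Hessian.

\noindent For each even $d\geq12$ and all large $n$, we also construct
nonnegative forms that are not sums of squares on any subspace of dimension
$n^{\theta}$ or more, for some $\theta<2/d$ depending only on $d$. In these
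degrees, the agreement between the convexity gap and Hilbert's
nonnegativity gap therefore breaks down on subspaces. Both constructions
are probabilistic.
\end{abstract}

\section{Introduction}

\subsection{Nonnegativity, convexity, and sums of squares}

A classical theorem of Hilbert~\cite{Hilbert} says that, for $n\geq2$ and
even $d$, all nonnegative forms of degree $d$ in $n$ variables are sums of
squares (sos) precisely when $n=2$, or $d=2$, or $(n,d)=(3,4)$. For
optimization, this theorem marks the range in which a simple semidefinite
program is an exact test for nonnegativity.

There is a parallel theory for convexity. Recognizing convex quartics is
NP-hard~\cite{AOPT}, and the standard tractable substitute is the
\emph{sos-convexity} of Helton and Nie~\cite{HN}, which asks for a sum of
squares proof that the Hessian is positive semidefinite. Ahmadi and Parrilo
found the first convex form that is not sos-convex~\cite{AP1}. They then
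showed in~\cite{AP2} that all convex forms are sos-convex in exactly the
cases on Hilbert's list, with the case of ternary quartics proved jointly
with Blekherman~\cite{ABP}. They asked whether the agreement of the two
lists has a common cause. In many variables the gap is wider still:
Blekherman~\cite{Blek2} proved that a convex form need not be sos, and
Saunderson~\cite{Saunderson} gave an explicit example.

\subsection{Restrictions to subspaces}

Sos-convexity passes from a polynomial to its restrictions, but cannot be
recovered from them~\cite[Remark 3.2]{AP2}. One can therefore measure the
failure of sos-convexity by the number of dimensions that must be given up
to restore it. This measure does not depend on a choice of coordinates or
of a norm on polynomials.

By this measure, the examples that establish the classification
in~\cite{AP2} fail only mildly. They are obtained from forms in three or
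four variables by adding powers $x_i^d$ of new variables, so they are
sos-convex on a subspace of codimension at most four. On the other hand,
the positive results of~\cite{AP2,ABP} guarantee sos-convexity only on
subspaces of dimension two or three. Our question is where the truth lies:
\emph{what is the largest $k$ such that every convex form of degree $d$ in
$n$ variables is sos-convex on some subspace of dimension $k$?}

The model for such questions is Dvoretzky's theorem on almost Euclidean
sections of convex bodies; see~\cite{FLM,AS}, and~\cite{KM} for recent
progress. The closest earlier result that we know is the theorem of
Dol'nikov and Karasev~\cite{DK}, conjectured by Gromov and Milman, that a
form of even degree $d$ in sufficiently many variables is a multiple of
$\|x\|^d$ on some subspace of any prescribed dimension. It implies that our
$k$ tends to infinity with $n$, but its proof gives no rate. Rates are known
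for approximate roundness. Figiel, Lindenstrauss and Milman~\cite{FLM}
showed that every $n$-dimensional subspace of $L_d$ has almost Euclidean
sections of dimension of order $n^{2/d}$, and Paouris and
Valettas~\cite{PV} improved the dependence on the accuracy. These results do
not answer our question. The $d$-th power of the norm of a subspace of $L_d$
is already sos-convex. Moreover, as we will see, being Euclidean to within a
fixed accuracy does not imply sos-convexity.

\subsection{Contributions and organization of the paper}

Our main result is that for fixed even $d\geq4$ the answer has order
$n^{2/d}$, with no logarithmic loss. Section~\ref{sec:prelim} collects
notation and the results that we quote. In Section~\ref{sec:ineq}, we prove
a dimension-free inequality for convex polynomials
(Theorem~\ref{thm:key}), which is where convexity does its work. In
Section~\ref{sec:examples}, we construct convex forms that are not sos on
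any subspace of dimension above $C_dn^{2/d}$ (Theorem~\ref{thm:convex.ex}).
For $d\geq12$, we also construct nonnegative forms with the same property
and a smaller exponent (Theorem~\ref{thm:psd.ex}). In
Section~\ref{sec:main}, we show that every convex form is sos-convex on a
subspace of the matching dimension, and we treat nonhomogeneous polynomials
on affine subspaces (Theorems~\ref{thm:main} and~\ref{thm:dvoretzky}). It
follows that for $d\geq12$ the convexity and nonnegativity gaps have
different orders on subspaces (Corollary~\ref{cor:separation}).
Section~\ref{sec:conclusion} closes with an open problem.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $d\geq4$ is an even integer and $r:=d/2$. The
letters $c$ and $C$ denote positive constants that depend only on $d$ and
may change from line to line. Numbered constants also depend only on $d$.

\subsection{Background on sums of squares and sos-convexity}

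We write $H_p$ for the Hessian of a polynomial $p$. The polynomial is
\emph{sos-convex} if $y^TH_p(x)y$ is a sum of squares of polynomials in
$(x,y)$. As in~\cite{AP2}, $P_{n,d}$ and $C_{n,d}$ are the cones of
nonnegative and of convex forms of degree $d$ in $n$ variables, and
$\tilde C_{n,d}$ is the cone of convex polynomials of degree at most $d$.

The following facts can be found in~\cite[Sections 2 and 3]{AP2}. In bounded
degree, the sos polynomials and the sos-convex polynomials form closed
convex cones. Both properties are preserved by affine substitutions. Convex
forms of degree $d$ are nonnegative, and sos-convex forms of degree $d$ are
sos (the latter is due to Helton and Nie~\cite{HN}). A convex polynomial
cannot have odd degree greater than one.

For an $n\times k$ matrix $U$, we let $(p\circ U)(z):=p(Uz)$. If $U$ has
rank $k$, we say that $p$ is sos (resp.\ sos-convex) \emph{on} the affine
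subspace $x_0+U\R^k$ if $p(x_0+Uz)$ is sos (resp.\ sos-convex). This does
not depend on the parametrization. Subspaces are linear unless they are
called affine.

\begin{definition}\label{def:kappa}
We denote by $\kappa_C(n,d)$ the largest $k$ such that every form in
$C_{n,d}$ is sos-convex on some subspace of dimension $k$. The number
$\tilde\kappa_C(n,d)$ is defined in the same way, using $\tilde C_{n,d}$ and
affine subspaces. Finally, $\kappa_P(n,d)$ is the largest $k$ such that
every form in $P_{n,d}$ is sos on some subspace of dimension $k$.
\end{definition}

In this notation, the results of~\cite{Hilbert,AP2,ABP} show that
$\kappa_C(n,d)=n$ if and only if $\kappa_P(n,d)=n$.

\subsection{Background on tensors and Gaussian polynomials}

The Euclidean norm of the array of entries of a vector, matrix or tensor is
$\|\cdot\|$, and the operator norm of a matrix is $\|\cdot\|_\op$. The space
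$\Sym^j(\R^n)$ of symmetric tensors of order $j$ has dimension between
$n^j/j!$ and $n^j$. We identify a form $q$ of degree $j$ with the symmetric
tensor for which $q(x)=\langle q,x^{\otimes j}\rangle$. For
$T\in\Sym^j(\R^n)$ and $1\leq s\leq j-1$, we let $\|T\|_{(s)}$ be the
operator norm of $T$ viewed as an $n^s\times n^{j-s}$ matrix. Since
symmetrization is an orthogonal projection,
\[
\|T\|_{(s)}=\max\{\langle T,A\otimes B\rangle \ | \ A\in\Sym^s(\R^n),\
B\in\Sym^{j-s}(\R^n),\ \|A\|=\|B\|=1\}.
\]

The letter $G$ always denotes a standard Gaussian vector of the appropriate
dimension. For polynomials $p$ we have the integration by parts formula
$\E\, G_ip(G)=\E\,\partial_ip(G)$. The \emph{Hermite coefficients} of $p$ are
the averaged derivative tensors
\[
T_j(p):=\E\,\nabla^jp(G)\in\Sym^j(\R^n).
\]
The Hermite tensor $\He_j(x)$ has entries
\begin{equation}\label{eq:He}
\He_j(x)_{i_1\ldots i_j}=\sum_\pi(-1)^{|\pi|}\prod_{\{s,t\}\in\pi}
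\delta_{i_si_t}\prod_{t\text{ unmatched}}x_{i_t},
\end{equation}
where $\pi$ runs over the partial matchings of $\{1,\ldots,j\}$ and $|\pi|$
is the number of pairs. We will use the standard identities
\begin{equation}\label{eq:hermite}
p(x)=\sum_j\frac1{j!}\langle T_j(p),\He_j(x)\rangle,\qquad
\E\, p(G)^2=\sum_j\frac1{j!}\|T_j(p)\|^2,
\end{equation}
and the hypercontractive inequality
$(\E\, p(G)^4)^{1/2}\leq3^{\deg p}\,\E\, p(G)^2$; see~\cite{Janson}. If $q$ is
a form of degree $\ell\leq d$ in $k$ variables, then
\begin{equation}\label{eq:norms}
\|q\|^2\leq\E\, q(G)^2\leq Ck^{\lfloor\ell/2\rfloor}\|q\|^2.
\end{equation}
Indeed, $T_\ell(q)=\ell!\,q$. The other nonzero coefficients
$T_{\ell-2i}(q)$ are constant multiples of the $i$-fold contraction of $q$
with the identity matrix, and each contraction multiplies the norm by at
most $\sqrt k$.

\subsection{Background on random matrices}

We need four standard facts; see e.g.~\cite{AS}.

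\begin{description}
\item[F1:] If $\varphi$ is $1$-Lipschitz, then $\varphi(G)$ exceeds a median
by more than $t$ with probability at most $\exp(-t^2/2)$.
\item[F2:] An $a\times b$ standard Gaussian matrix with $a\geq b$ has
expected operator norm at most $\sqrt a+\sqrt b$. With probability at least
$1-2\exp(-t^2/2)$, all of its singular values are within $\sqrt b+t$ of
$\sqrt a$.
\item[F3:] Let $j\leq d$, and let $Z$ be standard Gaussian in
$(\R^n)^{\otimes j}$ or in $\Sym^j(\R^n)$. With probability at least $0.9$,
we have $|\langle Z,x_1\otimes\cdots\otimes x_j\rangle|\leq C_0\sqrt n$ for
all unit vectors $x_1,\ldots,x_j$. (This is a union bound over a
$\frac1{2j}$-net of each sphere.)
\item[F4:] (Urysohn's inequality.) For a compact convex set
$\mathcal K\subset\R^L$, let
$w(\mathcal K):=\E\max_{x\in\mathcal K}\langle G,x\rangle$. Then
$\mathrm{vol}(\mathcal K)\leq(Cw(\mathcal K)/L)^L$. Orthogonal projections
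do not increase $w$.
\end{description}

We also use a theorem of Bandeira, Lucca, Nizi\'c-Nikolac and van Handel,
which builds on~\cite{BBvH}. Let $g^{(1)},\ldots,g^{(j)}$ be independent
standard Gaussian vectors in $\R^m$, let $A_{i_1\ldots i_j}$ be fixed
$N\times N$ matrices, and let
\[
Y=\sum_{i_1,\ldots,i_j=1}^m g^{(1)}_{i_1}\cdots g^{(j)}_{i_j}A_{i_1\ldots i_j}.
\]
The coefficients form an array with $j$ \emph{Gaussian indices} and two
\emph{matrix indices}. A \emph{flattening} is a matrix obtained from this
array by assigning each of the $j+2$ indices either to the rows or to the
columns.

\begin{theorem}[{\cite[Theorem 2.5]{BLNvH}}]\label{thm:chaos}
Let $\sigma_*$ be the largest operator norm of a flattening that assigns the
first matrix index to the rows and the second to the columns. Let $v_*$ be
the largest operator norm of a flattening that assigns both matrix indices
to the columns and at least one Gaussian index to the rows. Then, for
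$j\leq d$,
\[
\E\|Y\|_\op\leq C\big(\sigma_*+(\log(N+m))^{(j+2)/2}\,v_*\big).
\]
\end{theorem}

\section{A dimension-free inequality for convex polynomials}\label{sec:ineq}

The theorem below says that the average Hessian of a convex polynomial
controls all of its averaged higher derivatives, with no dependence on the
number of variables.

\begin{theorem}\label{thm:key}
Let $p\in\tilde C_{n,d}$ satisfy $\E H_p(G)\preceq I$. Then for
$2\leq j\leq d$ and $1\leq s\leq j-1$,
\[
\|T_j(p)\|_{(s)}\leq C\qquad\text{and}\qquad\|T_j(p)\|\leq C\sqrt n.
\]
\end{theorem}

\begin{remark}
It matters that $H_p$ is a Hessian, and not just a positive semidefinite
polynomial matrix. The matrix $H(x)=xx^T$ has $\E H(G)=I$, but the array
$\partial_a\partial_bH_{ij}=\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}$,
with rows $(i,a)$ and columns $(j,b)$, has operator norm $n+1$.
\end{remark}

We prove the theorem after three lemmas. The first concerns two variables.
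Its purpose is the small gain in~(\ref{eq:two}) over the exponent $\frac12$
that the Cauchy--Schwarz inequality would give.

\begin{lemma}\label{lem:two}
Let $\Phi(s,t)\in\tilde C_{2,d}$ be even in each variable, and let
$\alpha:=\Phi_s(1,1)$ and $\beta:=\Phi_t(1,1)$. Then $\alpha,\beta\geq0$ and
\begin{equation}\label{eq:two}
\Phi_{ss}(1,1)\leq C\alpha,\qquad
|\Phi_{st}(1,1)|\leq C\alpha^{\frac12+\frac1d}\beta^{\frac12-\frac1d}.
\end{equation}
\end{lemma}

\begin{proof}
By equivalence of norms, a polynomial of degree at most $d$ that is bounded
in absolute value by $M$ on $[-1,1]$ or on $[-1,1]^2$ has coefficients
bounded by $CM$.

Convexity and evenness make $\Phi$ nondecreasing in $|s|$ and in $|t|$, so
$\alpha,\beta\geq0$. The polynomial $\varphi(s):=\Phi(s,1)-\Phi(0,1)$
satisfies $0\leq\varphi(s)\leq\varphi(1)\leq\varphi'(1)=\alpha$ on $[-1,1]$.
Its coefficients are thus bounded by $C\alpha$, which gives
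\begin{equation}\label{eq:growth}
\Phi_{ss}(1,1)\leq C\alpha,\qquad\varphi(R)\leq C\alpha R^d\quad
\text{for all }R\geq1.
\end{equation}
In the same way $\Phi_{tt}(1,1)\leq C\beta$, and hence
$|\Phi_{st}(1,1)|\leq C\sqrt{\alpha\beta}$. This proves the lemma when
$\alpha=0$ or $\alpha\geq\beta$.

Suppose now that $0<\alpha<\beta$. Normalize $\Phi(0,0)=0$ and let
$R:=(\beta/\alpha)^{1/d}>1$. By convexity,
$\Phi(0,1)\leq\Phi(1,1)\leq\alpha+\beta$, so (\ref{eq:growth}) gives
$\Phi(R,1)\leq C\beta$. Therefore $0\leq\Phi\leq C\beta$ on
$[-R,R]\times[-1,1]$, and the coefficient of $s^it^j$ in $\Phi$ is at most
$C\beta R^{-i}$ in absolute value. Consider the nonnegative polynomial
$\psi(t):=\Phi_s(1,t)$. As $\Phi$ is even in $s$, only terms with $i\geq2$
contribute to $\psi$, so $|\psi''|\leq C\beta R^{-2}$ on $[0,2]$. Take
$\tau:=R\sqrt{\alpha/\beta}=R^{1-d/2}\leq1$. Taylor's formula gives
\[
0\leq\psi(1\pm\tau)\leq\alpha\pm\tau\psi'(1)+C\beta R^{-2}\tau^2
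=(1+C)\alpha\pm\tau\psi'(1).
\]
Thus $|\Phi_{st}(1,1)|=|\psi'(1)|\leq C\alpha/\tau=C\sqrt{\alpha\beta}/R$,
as claimed.
\end{proof}

The gain lets us sum over dyadic scales, in the manner of the Marcinkiewicz
interpolation theorem, without losing a factor of $\log n$. We write $\one$
for the vector of all ones and $\one_S$ for the indicator vector of a set
$S\subseteq\{1,\ldots,n\}$.

\begin{lemma}\label{lem:even}
Let $F\in\tilde C_{n,d}$ be even in each variable, and let
$h_i:=\partial_iF(\one)\geq0$. Then
\[
a^TH_F(\one)\,a\leq C\sum_ih_ia_i^2\qquad\text{for all }a\in\R^n.
\]
\end{lemma}

\begin{proof}
Let $K:=H_F(\one)\succeq0$, $h(S):=\sum_{i\in S}h_i$, and
$\theta:=\frac12+\frac1d$. For disjoint sets $S$ and $S'$, we apply
Lemma~\ref{lem:two} to $\Phi(s,t)=F(\one+(s-1)\one_S+(t-1)\one_{S'})$ and get
\begin{equation}\label{eq:sets}
\one_S^TK\one_S\leq Ch(S),\qquad
|\one_S^TK\one_{S'}|\leq Ch(S)^\theta h(S')^{1-\theta}.
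\end{equation}
The second inequality holds for overlapping sets as well. If
$h(S)\geq h(S')$, it follows from the first one and Cauchy--Schwarz. If
$h(S)<h(S')$, we split $S'$ into $S'\setminus S$ and $S'\cap S$. The first
part is disjoint from $S$, and by Cauchy--Schwarz the second contributes at
most $Ch(S)\leq Ch(S)^\theta h(S')^{1-\theta}$.

Since $K\succeq0$, we may treat the positive and negative parts of $a$
separately at the cost of a factor of two. So assume $a\geq0$, and expand
its entries in binary: $a=\sum_{l\in\mathbb Z}2^{-l}\one_{S_l}$. The numbers
$w_l:=4^{-l}h(S_l)$ satisfy
\[
\sum_lw_l=\sum_ih_i\sum_{l:\,i\in S_l}4^{-l}\leq\sum_ih_ia_i^2.
\]
For $l\leq m$, inequality~(\ref{eq:sets}) gives
\[
2^{-l-m}|\one_{S_l}^TK\one_{S_m}|\leq C\,2^{-2(m-l)/d}\,w_l^\theta
w_m^{1-\theta}\leq C\,2^{-2(m-l)/d}(w_l+w_m).
\]
Summing over all pairs $l\leq m$ yields $a^TKa\leq C\sum_lw_l$.
\end{proof}

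\begin{lemma}\label{lem:linear}
For every $p\in\tilde C_{n,d}$ and every symmetric $n\times n$ matrix $Q$,
\[
\E\,(QG)^TH_p(G)(QG)\leq C_1\sum_{i=1}^n\E\,(Qe_i)^TH_p(G)(Qe_i).
\]
\end{lemma}

\begin{proof}
The sum on the right is $\Tr(Q^2\,\E H_p(G))$. After an orthogonal change of
coordinates, we may therefore assume that $Q$ is diagonal, with diagonal
$a$. The polynomial $F(t):=\E\, p(t_1G_1,\ldots,t_nG_n)$ is convex, has
degree at most $d$, and is even in each variable. We have
\[
\partial_iF(\one)=\E\, G_i\partial_ip(G)=\E\,\partial_i^2p(G),\qquad
a^TH_F(\one)\,a=\E\,(QG)^TH_p(G)(QG),
\]
so the claim is Lemma~\ref{lem:even}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $g_1,\ldots,g_d$ be independent standard Gaussian vectors in $\R^n$.
Then $X:=(g_1+\cdots+g_d)/\sqrt d$ is standard Gaussian too. For
$A\in\Sym^s(\R^n)$ with $1\leq s\leq d$, let
$a_A:=A(g_1,\ldots,g_{s-1},\cdot)\in\R^n$ be the contraction of $A$ with
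$g_1,\ldots,g_{s-1}$. We claim that
\begin{equation}\label{eq:fields}
\E\, a_A^TH_p(X)\,a_A\leq C_1^{s-1}\|A\|^2.
\end{equation}
For $s=1$ this is the hypothesis. For $s\geq2$, condition on all $g_t$ with
$t\neq s-1$. Then $a_A=Qg_{s-1}$ for the fixed symmetric matrix
$Q=A(g_1,\ldots,g_{s-2},\cdot,\cdot)$, and $p(X)$ is a convex polynomial in
$g_{s-1}$ with Hessian $H_p(X)/d$. Moreover, $Qe_i=a_{A_i}$, where
$A_i:=A(e_i,\cdot,\ldots,\cdot)\in\Sym^{s-1}(\R^n)$. We apply
Lemma~\ref{lem:linear} conditionally and take expectations to get
\[
\E\, a_A^TH_p(X)\,a_A\leq C_1\sum_i\E\, a_{A_i}^TH_p(X)\,a_{A_i}.
\]
Since $\sum_i\|A_i\|^2=\|A\|^2$, the claim follows by induction.

Now let $A\in\Sym^s(\R^n)$ and $B\in\Sym^{j-s}(\R^n)$, and put
$b:=B(g_s,\ldots,g_{j-2},\cdot)$. The analogue of~(\ref{eq:fields}) holds
for $b$, because $X$ is symmetric in the $g_t$. The product $a_A\otimes b$
is linear in each of $g_1,\ldots,g_{j-2}$. One integration by parts in each
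of these vectors gives
\[
\E\, a_A^TH_p(X)\,b=d^{-(j-2)/2}\langle T_j(p),A\otimes B\rangle.
\]
As $H_p(X)\succeq0$, Cauchy--Schwarz and~(\ref{eq:fields}) bound the left
side by $C\|A\|\|B\|$. This proves the first inequality of the theorem. The
second follows from $\|T\|^2\leq n\|T\|_{(1)}^2$.
\end{proof}

\begin{remark}
If $f\in C_{n,d}$ has $\E H_f(G)=I$, then $\E f(G)=n/d$ (see
Lemma~\ref{lem:position} below). By~(\ref{eq:hermite}), the theorem gives
$\mathrm{Var}\,f(G)\leq C(\E f(G))^2/n$. A bound of this type was proved by
Paouris and Valettas~\cite{PV} for subspaces of $L_d$ in Lewis' position,
which correspond to sums of $d$-th powers of linear forms. Their proof uses
the integral representation of the norm, which a general convex form does
not have.
\end{remark}

\section{Constructions of forms that are not sos on any large subspace}
\label{sec:examples}

We present two constructions. The first produces convex forms that are as
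close to Euclidean as we wish.

\begin{theorem}\label{thm:convex.ex}
Let $d\geq4$ be even, let $0<\varepsilon<1$, and let $f_0(x):=\|x\|^d$. For
all sufficiently large $n$, there is a form $f\in C_{n,d}$ with
\begin{equation}\label{eq:near}
(1-\varepsilon)H_{f_0}(x)\preceq H_f(x)\preceq(1+\varepsilon)H_{f_0}(x)
\qquad\text{for all }x\in\R^n
\end{equation}
that is not sos on any subspace of dimension at least
$C(n/\varepsilon^2)^{2/d}$.
\end{theorem}

If we only require nonnegativity, a smaller exponent can be reached.

\begin{theorem}\label{thm:psd.ex}
Let $d\geq12$ be even, and let
$\mu:=\frac d2+\lfloor\frac{d-4}8\rfloor$. For all sufficiently large $n$,
there is a form in $P_{n,d}$ that is not sos on any subspace of dimension at
least $C(n\log n)^{1/\mu}$.
\end{theorem}

Both proofs start from Blekherman's method of bounding the volume of the sos
cone by Urysohn's inequality~\cite{Blek1,Blek2}. The additional point is
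that the resulting probabilities are small enough for a union bound over all
subspaces.

\subsection{A criterion that covers all subspaces}

Call an $n\times k$ matrix with orthonormal columns a \emph{frame}. For each
$n\geq2$ and $k\leq n$, fix a maximal set $\mathcal N$ of frames whose
pairwise distances in operator norm exceed $n^{-2d}$. Every frame is within
$n^{-2d}$ of a member of $\mathcal N$, and a comparison of volumes gives
\begin{equation}\label{eq:net}
|\mathcal N|\leq(3n^{2d})^{nk}\leq\exp(Cnk\log n).
\end{equation}

\begin{lemma}\label{lem:criterion}
For each $\tau\geq1$ there are $\lambda$ and $n_0$, depending only on $d$
and $\tau$, with the following property. Let $n\geq n_0$ and
$n^{1/(d-2)}\leq k\leq n$. Let $f$ be a Gaussian random element of
$\Sym^d(\R^n)$, with any mean, that satisfies two requirements:
\begin{description}
\item[R1:] For every $U\in\mathcal N$, at least half of the eigenvalues of
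the covariance of $f\circ U\in\Sym^d(\R^k)$ are at least $\lambda k^{-r}$.
\item[R2:] With probability at least $0.9$, we have $|f(x)|\leq200n^r$ for
all unit vectors $x$, and $\E_Gf(UG)\leq\tau k^r$ for all $U\in\mathcal N$.
\end{description}
Then with probability at least $0.8$, the form $f$ is not sos on any
subspace of dimension $k$ or more.
\end{lemma}

\begin{proof}
It suffices to consider dimension exactly $k$. Choose $C_2$ so that
$\E\|G\|^d\leq C_2k^r$ in $\R^k$, and let $\tau':=\tau+C_2$. Let
$\mathcal K_0$ be the set of sos forms $q\in\Sym^d(\R^k)$ with
$\E\, q(G)\leq\tau'k^r$, and let $\mathcal K$ be the set of forms within
distance one of $\mathcal K_0$.

Suppose that the event in {\bf R2} occurs and that $f\circ V$ is sos for
some frame $V$. By polarization, the entries of the tensor $f$ are at most
$Cn^r$ in absolute value, so $\|f\|\leq Cn^d$. If $U\in\mathcal N$ is
nearest to $V$, then for large $n$,
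\[
\|f\circ U-f\circ V\|\leq d\,\|U-V\|_\op\|f\|\leq1.
\]
In particular $f(Vz)\leq f(Uz)+\|z\|^d$ for all $z$. Hence
$f\circ V\in\mathcal K_0$ and $f\circ U\in\mathcal K$. It remains to show
that the last event is unlikely to occur for any $U\in\mathcal N$.

Let $Z$ be standard Gaussian in $\Sym^d(\R^k)$. For
$q=\sum_iq_i^2\in\mathcal K_0$, the $q_i$ are forms of degree $r$, and
(\ref{eq:norms}) gives
\[
\langle Z,q\rangle=\sum_i\langle Z,q_i\otimes q_i\rangle
\leq\|Z\|_{(r)}\sum_i\|q_i\|^2\leq\tau'k^r\|Z\|_{(r)}.
\]
The tensor $Z$ can be realized as the symmetrization of a tensor with
independent standard Gaussian entries. As a $k^r\times k^r$ matrix it is
then an average of $d!$ standard Gaussian matrices, so
$\E\|Z\|_{(r)}\leq2k^{r/2}$ by {\bf F2}. Since $\E\|Z\|\leq k^r$, the compact
convex set $\mathcal K$ has $w(\mathcal K)\leq3\tau'k^{3r/2}$.

Fix $U\in\mathcal N$. Let $\Pi$ be the orthogonal projection onto the span
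of the eigenvectors provided by {\bf R1}. Its rank $L$ is at least
$k^d/(2\cdot d!)$, and $\Pi(f\circ U)$ has density at most
$(\lambda k^{-r})^{-L/2}$. By {\bf F4},
\[
\mathbb P(f\circ U\in\mathcal K)\leq(\lambda k^{-r})^{-L/2}\,
\mathrm{vol}(\Pi\mathcal K)
\leq\Big(\frac{C\tau'k^{2r}}{\sqrt\lambda\,L}\Big)^L\leq\exp(-L),
\]
provided that $\lambda$ is large in terms of $d$ and $\tau$. Finally,
$k^d\geq nk^2$, which is much larger than $nk\log n$. By~(\ref{eq:net}), we
have $|\mathcal N|\exp(-k^d/(2\cdot d!))\leq0.1$ for large $n$.
\end{proof}

\subsection{Convex forms}

\begin{proof}[Proof of Theorem~\ref{thm:convex.ex}]
Let $Z$ be standard Gaussian in $\Sym^d(\R^n)$, and let
\[
f(x)=\|x\|^d+\gamma\langle Z,x^{\otimes d}\rangle,\qquad
\gamma:=\frac{\varepsilon}{(d-1)C_0\sqrt n}.
\]
On the event in {\bf F3}, we have
\[
|y^T(H_f-H_{f_0})(x)y|=\gamma d(d-1)|\langle Z,x^{\otimes(d-2)}\otimes
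y\otimes y\rangle|\leq\varepsilon d\|x\|^{d-2}\|y\|^2.
\]
Comparing with
\begin{equation}\label{eq:Hf0}
y^TH_{f_0}(x)y=d\|x\|^{d-2}\|y\|^2+d(d-2)\|x\|^{d-4}(x^Ty)^2,
\end{equation}
we obtain~(\ref{eq:near}), and in particular $f$ is convex. On the same
event $0\leq f\leq2f_0$, so {\bf R2} holds with $\tau=2C_2$.

For a frame $U$, the map $U^{\otimes d}$ embeds $\Sym^d(\R^k)$ isometrically
in $\Sym^d(\R^n)$. The covariance of $f\circ U$ is therefore $\gamma^2I$,
and {\bf R1} holds as soon as $k^r\geq\lambda/\gamma^2$. This is the case
for $k=\lceil C(n/\varepsilon^2)^{2/d}\rceil$ with $C\geq1$ large. Since
$2/d\geq1/(d-2)$, this $k$ lies in the range of Lemma~\ref{lem:criterion}
for large $n$. With probability at least $0.7$, the form $f$ has all the
required properties.
\end{proof}

\subsection{Nonnegative forms}

The perturbation above has size $n^{-1/2}$ because it must be dominated at
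every point of $\R^n$. To afford a larger one, we perturb a biquadratic form
in $m\ll n$ variables per block, and then substitute random forms for these
variables. We must make sure that the substituted forms neither degenerate
nor become too large on any subspace of dimension $k$.

\begin{proof}[Proof of Theorem~\ref{thm:psd.ex}]
Let $\ell:=\lfloor d/4\rfloor$, $\ell':=r-\ell$, and
$b:=\lceil\ell/2\rceil$. Then $\ell\leq\ell'\leq r-1$ and
$\mu=r+b-1\leq d-2$. Set
\[
k:=\lceil C_3(n\log n)^{1/\mu}\rceil,\qquad m:=\lceil c_3k^r\rceil.
\]
We will choose $c_3$ small, then $C_3\geq1$ large, and then $n$ large. The
unnumbered constants below do not depend on $c_3$ or $C_3$. Note that
\begin{equation}\label{eq:budget}
mk^b\geq c_3C_3^\mu\,nk\log n.
\end{equation}

\emph{The substitution.} Let $\Lambda:\Sym^\ell(\R^n)\to\R^m$ and
$\Lambda':\Sym^{\ell'}(\R^n)\to\R^m$ be linear maps whose matrices in
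orthonormal bases have independent $N(0,1/m)$ entries. For a frame $U$, let
$\Lambda_U$ be the restriction of $\Lambda U^{\otimes\ell}$ to
$\Sym^\ell(\R^k)$, and let $D:=\dim\Sym^\ell(\R^k)$. Then $\Lambda_U$ is an
$m\times D$ matrix with independent $N(0,1/m)$ entries. Put
$\eta:=1/(8\cdot d!)$. We claim that for fixed $U$, each of the following
statements fails with probability at most $\exp(-cmk^b)$:

\medskip
\textbf{(a)} At most $\eta D$ of the $D$ singular values of $\Lambda_U$ are
less than $\frac14$.

\smallskip
\textbf{(b)} $\nu(\Lambda_U):=(\E_G\|\Lambda_UG^{\otimes\ell}\|^2)^{1/2}
\leq Ck^{\ell/2}$.
\medskip

For \textbf{(a)}, let $\mathcal O$ be the set of $m\times D$ matrices with
all singular values at least $\frac12$. Since $D\leq k^{r-1}=o(m)$, fact
{\bf F2} shows that $\Lambda_U\in\mathcal O$ with probability at least
$\frac12$. We apply {\bf F1} to the distance from $\mathcal O$. Except with
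probability $\exp(-\eta mD/32)$, there is $\Lambda_0\in\mathcal O$ with
$\|\Lambda_U-\Lambda_0\|^2\leq\eta D/16$. A unit right singular vector $w$
of $\Lambda_U$ with singular value less than $\frac14$ has
$\|(\Lambda_U-\Lambda_0)w\|^2>\frac1{16}$. So an orthonormal basis contains
at most $\eta D$ such vectors. As $D\geq ck^\ell\geq ck^b$, this proves the
claim for \textbf{(a)}.

For \textbf{(b)}, we have $\E\,\nu(\Lambda_U)^2=\E\|G\|^{2\ell}\leq Ck^\ell$,
so the median of $\nu(\Lambda_U)$ is at most $Ck^{\ell/2}$. By applying
(\ref{eq:norms}) to each row, we see that the norm $\nu$ is Lipschitz with
constant $Ck^{\lfloor\ell/2\rfloor/2}$. By {\bf F1}, $\nu(\Lambda_U)$
exceeds its median by more than $k^{\ell/2}$ with probability at most
$\exp(-cmk^{\ell-\lfloor\ell/2\rfloor})=\exp(-cmk^b)$.

The same bounds hold for $\Lambda'$, with $\ell'$ in place of $\ell$,
because $\lceil\ell'/2\rceil\geq b$. By Markov's inequality,
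$\|\Lambda\|^2\leq10n^\ell$ and $\|\Lambda'\|^2\leq10n^{\ell'}$ both hold
with probability at least $0.8$. In view of~(\ref{eq:net})
and~(\ref{eq:budget}), when $C_3$ is large we can fix $\Lambda$ and
$\Lambda'$ that satisfy these two norm bounds, as well as \textbf{(a)} and
\textbf{(b)} for all $U\in\mathcal N$. From now on, $\Lambda$ and $\Lambda'$
are not random.

\emph{The form.} Let $u(x):=\Lambda x^{\otimes\ell}$ and
$v(x):=\Lambda'x^{\otimes\ell'}$. With $Z$ standard Gaussian in
$(\R^m)^{\otimes4}$ and $\gamma:=1/(C_0\sqrt m)$, define
\[
f(x)=\|u(x)\|^2\|v(x)\|^2+\gamma\langle Z,u(x)\otimes v(x)\otimes
u(x)\otimes v(x)\rangle.
\]
This is a Gaussian random form of degree $d$. On the event in {\bf F3}, we
have $0\leq f\leq2\|u\|^2\|v\|^2$. In particular, $f$ is then nonnegative
and at most $200n^r$ on the unit sphere. By the triangle inequality,
hypercontractivity and \textbf{(b)}, for $U\in\mathcal N$ we have
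\[
(\E\|u(UG)\|^4)^{1/2}\leq\sum_i(\E\, u_i(UG)^4)^{1/2}\leq
3^\ell\,\E\|u(UG)\|^2\leq Ck^\ell,
\]
and similarly for $v$. Cauchy--Schwarz now gives $\E_Gf(UG)\leq Ck^r$ on the
same event. So {\bf R2} holds with a value of $\tau$ that depends only on
$d$. Let $\lambda$ be the corresponding constant in
Lemma~\ref{lem:criterion}.

To check {\bf R1}, fix $U\in\mathcal N$ and consider the map
$\Theta:=\Lambda_U\otimes\Lambda'_U\otimes\Lambda_U\otimes\Lambda'_U$ on
\[
\mathcal E:=\Sym^\ell(\R^k)\otimes\Sym^{\ell'}(\R^k)\otimes
\Sym^\ell(\R^k)\otimes\Sym^{\ell'}(\R^k)\ \supseteq\ \Sym^d(\R^k).
\]
The random part of $f(Uz)$ is $\gamma\langle Z,\Theta z^{\otimes d}\rangle$.
The covariance of $f\circ U$ is therefore the quadratic form
$w\mapsto\gamma^2\|\Theta w\|^2$ on $\Sym^d(\R^k)$. In each factor of
$\mathcal E$, take the span of the right singular vectors with singular
value at least $\frac14$. On the tensor product of these four spans we have
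$\|\Theta w\|\geq4^{-4}\|w\|$. By \textbf{(a)}, its codimension in
$\mathcal E$ is at most
\[
4\eta\dim\mathcal E\leq\frac{k^d}{2\cdot d!}\leq\frac12\dim\Sym^d(\R^k).
\]
We intersect it with $\Sym^d(\R^k)$ and use the min-max principle. At least
half of the eigenvalues of the covariance are at least
$4^{-8}\gamma^2\geq ck^{-r}/c_3$, which is at least $\lambda k^{-r}$ when
$c_3$ is small. Thus Lemma~\ref{lem:criterion} applies. With probability at
least $0.7$, the form $f$ is nonnegative and is not sos on any subspace of
dimension $k$ or more.
\end{proof}

\section{Characterization of the gap on subspaces}\label{sec:main}

We now show that no convex form is worse than those of
Theorem~\ref{thm:convex.ex} by more than a constant factor.

\begin{theorem}\label{thm:main}
For each even $d\geq4$ there are constants $c,C>0$ such that for all
$n\geq1$,
\[
cn^{2/d}\leq\kappa_C(n,d)\leq Cn^{2/d}\qquad\text{and}\qquad
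cn^{2/d}\leq\tilde\kappa_C(n,d)\leq Cn^{2/d}.
\]
\end{theorem}

The lower bounds come from a Dvoretzky theorem in which both sides of the
comparison with the Euclidean norm are certified by sos-convexity.

\begin{theorem}\label{thm:dvoretzky}
Let $d\geq4$ be even and $0<\varepsilon<1$. Let $n$ be sufficiently large in
terms of $d$ and $\varepsilon$, and let
$1\leq k\leq c(\varepsilon^2n)^{2/d}$. For every positive definite form
$f\in C_{n,d}$, there is an $n\times k$ matrix $U$ of rank $k$ such that
\begin{equation}\label{eq:sandwich}
f(Uz)-(1-\varepsilon)\|z\|^d\qquad\text{and}\qquad
(1+\varepsilon)\|z\|^d-f(Uz)
\end{equation}
are both sos-convex. If $\E H_f(G)=I$ and $\Gamma$ is a standard Gaussian
$n\times k$ matrix, then $U=(d/n)^{1/d}\,\Gamma$ has this property with
probability at least $0.9$.
\end{theorem}

Theorems~\ref{thm:psd.ex} and~\ref{thm:main} together have the following
immediate consequence.

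\begin{corollary}\label{cor:separation}
For each even $d\geq12$ there is $\delta>0$ such that
$\kappa_P(n,d)\leq n^{-\delta}\kappa_C(n,d)$ for all sufficiently large $n$.
\end{corollary}

Two comparisons are worth making before we turn to the proofs.

\begin{remark}{\bf Comparison with Hilbert's theorem.}
The numbers $\kappa_P(n,d)$ and $\kappa_C(n,d)$ are equal to $n$ for the
same pairs $(n,d)$, so one might expect them to be equal, or at least
comparable, in general. The corollary shows that they are not. For instance,
$\kappa_C(n,12)$ has order $n^{1/6}$, while
$\kappa_P(n,12)=O((n\log n)^{1/7})$. This limits the possible answers to the
question of Ahmadi and Parrilo about a common cause for the two
classifications. No correspondence between $P_{n,d}$ and $C_{n,d}$ can
preserve, for all $n$ and $d$, the largest dimension on which the respective
sos certificate exists.
\end{remark}

\begin{remark}{\bf Comparison with Dvoretzky's theorem.}
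The exponent $2/d$ is also the one for almost Euclidean sections of
$\ell_d^n$~\cite{FLM}, but the two problems have different extremal
examples. The form $\sum_ix_i^d$ has no almost Euclidean section of
dimension much larger than $n^{2/d}$, and yet it is sos-convex on the whole
space. The forms of Theorem~\ref{thm:convex.ex} are almost Euclidean on the
whole space, and yet they have no sos-convex section of dimension much
larger than $n^{2/d}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:dvoretzky}: random restrictions of a
convex form}

We need three lemmas. The first chooses coordinates, and is a variant of the
$\ell$-position of a convex body; see~\cite{AS}.

\begin{lemma}\label{lem:position}
Every positive definite form $f$ of degree $d$ satisfies $\E H_f(G)=I$ after
an invertible linear change of variables. In these coordinates,
$\E f(G)=n/d$.
\end{lemma}

\begin{proof}
Since $f$ is positive definite, $\E f(AG)\to\infty$ as $\|A\|\to\infty$. So
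this function has a minimum on the matrices of determinant one, and after
replacing $f$ by $f\circ A$ we may assume that the minimum is at $A=I$. For
every matrix $B$ of trace zero, differentiating along $\exp(tB)$ gives
\[
0=\E\,\nabla f(G)^TBG=\Tr(B\,\E H_f(G)).
\]
Thus $\E H_f(G)$ is a multiple of $I$. By integration by parts and Euler's
identity, its trace is $\E\, G^T\nabla f(G)=d\,\E f(G)>0$. Rescaling the
variables finishes the proof.
\end{proof}

The second lemma is a spectral test for sos-convexity.

\begin{lemma}\label{lem:spectral}
Let $j$ be even with $2\leq j\leq d$, let $M\in\Sym^j(\R^k)$, and let
$q(z):=\|z\|^{d-j}\langle M,z^{\otimes j}\rangle$. Then both forms
$(d-1)\|M\|_{(j/2)}\|z\|^d\pm q(z)$ are sos-convex.
\end{lemma}

\begin{proof}
We may assume $\|M\|_{(j/2)}=1$. View $M$ as a $k^{j/2}\times k^{j/2}$
matrix, and let $N:=M\otimes I_k^{\otimes(r-j/2)}$, so that $\|N\|_\op=1$.
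The $d$-linear form
\[
(v_1\otimes\cdots\otimes v_r)^TN(w_1\otimes\cdots\otimes w_r)
\]
equals $q(z)$ when all of its arguments are $z$. Since $M$ is a symmetric
tensor, this $d$-linear form is unchanged when any $v_t$ is exchanged with
$w_t$.

The polynomial $y^TH_q(z)y$ is a sum of $d(d-1)$ terms, in each of which two
arguments are $y$ and the others are $z$. By an exchange if necessary, we
can place one $y$ on each side of $N$. Each term is then $v^TNw$ for
polynomial vectors $v,w$ with $\|v\|^2=\|w\|^2=\|z\|^{d-2}\|y\|^2$. The
quadratic forms $\frac12\|v\|^2+\frac12\|w\|^2\pm v^TNw$ are positive
semidefinite in $(v,w)$, and hence sos. It follows that
\[
d(d-1)\|z\|^{d-2}\|y\|^2\pm y^TH_q(z)y
\]
is sos. The lemma now follows from~(\ref{eq:Hf0}).
\end{proof}

The third lemma shows that the tensors to which we will apply this test are
small. Its proof begins with a standard Gaussian decoupling
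argument; cf.~\cite{Kwapien}.

\begin{lemma}\label{lem:small}
Let $j$ be even with $2\leq j\leq d$, let $n\geq2$ and $k\leq n$, and let
$T\in\Sym^j(\R^n)$ satisfy $\|T\|_{(s)}\leq1$ for $1\leq s\leq j-1$. There
is a polynomial map $M:\R^{n\times k}\to\Sym^j(\R^k)$ such that
\begin{equation}\label{eq:M}
\langle M(\Gamma),z^{\otimes j}\rangle=\langle T,\He_j(\Gamma z)\rangle
\qquad\text{for all $\Gamma$ and all unit vectors }z,
\end{equation}
and such that, for a standard Gaussian matrix $\Gamma$,
\[
\E\|M(\Gamma)\|_{(j/2)}\leq C\Big(k^{j/4}\sqrt n+k^{j/2}
+(\log n)^d\big(\sqrt n+k^{(j-1)/2}\big)\Big).
\]
\end{lemma}

\begin{proof}
For $n\times k$ matrices $\Gamma_1,\ldots,\Gamma_j$, define a tensor
$Y=Y(\Gamma_1,\ldots,\Gamma_j)$ by
\[
Y_{a_1\ldots a_j}:=\sum_{i_1,\ldots,i_j}T_{i_1\ldots i_j}
(\Gamma_1)_{i_1a_1}\cdots(\Gamma_j)_{i_ja_j}.
\]
We view $Y$ as a matrix with rows $(a_1,\ldots,a_{j/2})$ and columns
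$(a_{j/2+1},\ldots,a_j)$. Take the $\Gamma_t$ to be independent and standard
Gaussian, and put
\[
\Gamma:=(\Gamma_1+\cdots+\Gamma_j)/\sqrt j,\qquad
\Delta_t:=\sqrt j\,\Gamma_t-\Gamma.
\]
Then $\Gamma$ is standard Gaussian and is independent of the exchangeable
family $(\Delta_1,\ldots,\Delta_j)$. We define
\[
M(\Gamma):=\E_\Delta\,Y(\Gamma+\Delta_1,\ldots,\Gamma+\Delta_j).
\]
This tensor is symmetric, by exchangeability and the symmetry of $T$. For a
unit vector $z$ and $s\neq t$, we have $\E(\Delta_sz)(\Delta_tz)^T=-I$.
Wick's formula and~(\ref{eq:He}) therefore give
\[
\E\,(x+\Delta_1z)\otimes\cdots\otimes(x+\Delta_jz)=\He_j(x)
\]
for every $x$, and (\ref{eq:M}) follows. By Jensen's inequality,
\[
\E\|M(\Gamma)\|_{(j/2)}\leq j^{j/2}\,\E\|Y(\Gamma_1,\ldots,\Gamma_j)\|_\op.
\]

We apply Theorem~\ref{thm:chaos} to $Y$, with $N=k^{j/2}$ and $m=nk$. The
$t$-th Gaussian index is a pair $(i_t,b_t)$, and the array of coefficients
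is $T_{i_1\ldots i_j}\prod_t\delta_{a_tb_t}$. Up to the order of rows and
columns, each flattening is the Kronecker product of a flattening of $T$
with one flattening of each $\delta_{a_tb_t}$. The factor from $T$ has norm
$\|T\|\leq\sqrt n$ if all Gaussian indices are on the same side, and norm at
most one otherwise. The factor from $\delta_{a_tb_t}$ has norm $\sqrt k$ if
$a_t$ and $b_t$ are on the same side, and norm one otherwise.

In a flattening that counts for $\sigma_*$, half of the $a_t$ are on each
side. Its norm is at most $k^{j/4}\sqrt n$ if the Gaussian indices are all
on the same side, and at most $k^{j/2}$ if they are not. In a flattening
that counts for $v_*$, all $a_t$ are column indices. Its norm is at most
$\sqrt n$ if all Gaussian indices are row indices. Otherwise there are
Gaussian indices on both sides, and the norm is at most $k^{(j-1)/2}$. Since
$\log(N+m)\leq C\log n$, the lemma follows.
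\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dvoretzky}]
By Lemma~\ref{lem:position}, we may assume that $\E H_f(G)=I$ and
$\E f(G)=n/d$. The Hermite coefficients of odd order vanish because
$f(-x)=f(x)$. By Theorem~\ref{thm:key}, Lemma~\ref{lem:small} applies to
$T_j(f)/C$ for $j=2,4,\ldots,d$. Scaling back, we obtain tensors
$M_j=M_j(\Gamma)$ that satisfy~(\ref{eq:M}) with $T=T_j(f)$, and the norm
bound of that lemma. We have
\begin{equation}\label{eq:expansion}
f(\Gamma z)=\frac nd\|z\|^d+\sum_{j=2,4,\ldots,d}\frac1{j!}\|z\|^{d-j}
\langle M_j,z^{\otimes j}\rangle,
\end{equation}
since both sides are forms of degree $d$, and they agree on the unit sphere
by~(\ref{eq:hermite}). Let
\[
\rho:=\frac{d(d-1)}n\sum_{j=2,4,\ldots,d}\frac1{j!}\|M_j\|_{(j/2)},\qquad
U:=(d/n)^{1/d}\,\Gamma.
\]
By~(\ref{eq:expansion}) and Lemma~\ref{lem:spectral}, the two forms
$\rho\|z\|^d\pm(f(Uz)-\|z\|^d)$ are sos-convex. So is $\|z\|^d$, and hence
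both forms in~(\ref{eq:sandwich}) are sos-convex whenever
$\rho\leq\varepsilon$.

For $k^r\leq n$ we have $k^{(d-1)/2}\leq n^{1-1/d}$, so
Lemma~\ref{lem:small} gives
\[
\E\rho\leq C\Big(\sqrt{k^r/n}+(\log n)^dn^{-1/d}\Big).
\]
This is at most $\varepsilon/10$ when $k\leq c(\varepsilon^2n)^{2/d}$ with
$c$ small and $n$ large. By Markov's inequality, $\rho\leq\varepsilon$ with
probability at least $0.9$. Finally, the first form in~(\ref{eq:sandwich})
is then nonnegative, so $Uz=0$ forces $z=0$. Thus $U$ has rank $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: forms and polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convex univariate polynomials are sos-convex, so $\kappa_C(n,d)$ and
$\tilde\kappa_C(n,d)$ lie between $1$ and $n$. By adjusting the constants,
we may therefore assume that $n$ is large.

\emph{Upper bounds.} Let $f$ be the form of Theorem~\ref{thm:convex.ex} with
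$\varepsilon=\frac12$, and suppose that $f$ is sos-convex on a
$k$-dimensional affine subspace $x_0+U\R^k$. Then
$f(Uz)=\lim_{t\to\infty}t^{-d}f(x_0+tUz)$ is an sos-convex form, and hence
is sos. This forces $k\leq Cn^{2/d}$, which proves both upper bounds.

\emph{Lower bound for forms.} Let $f\in C_{n,d}$. Its zero set
$W=\{x\ |\ f(x)\leq0\}$ is convex and closed under real scalar multiples, so
it is a subspace. If $\dim W\geq n/2$, we restrict to $W$, where $f$ is
zero. Otherwise, $f$ is positive definite on $W^\perp$, which has dimension
greater than $n/2$. Theorem~\ref{thm:dvoretzky} with $\varepsilon=\frac12$
then gives an $n\times k$ matrix $U$ of rank $k\geq cn^{2/d}$ such that
\begin{equation}\label{eq:margin}
f(Uz)-\tfrac12\|z\|^d\quad\text{is sos-convex.}
\end{equation}
In particular, $f\circ U$ is sos-convex.

\emph{Lower bound for polynomials.} We use induction on the even degree $d$,
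starting from $\tilde\kappa_C(n,2)=n$. Let $p\in\tilde C_{n,d}$. Its
homogeneous part of degree $d$ is the convex form
$f(x)=\lim_{t\to\infty}t^{-d}p(tx)$, which may be zero. Let $W$ be the zero
set of $f$. If $\dim W\geq n/2$, we restrict $p$ to $W$. The restriction is
convex of degree at most $d-1$, hence of degree at most $d-2$, and the
induction hypothesis applies.

Otherwise, take $U$ as in~(\ref{eq:margin}), and write $z=(\zeta,1)$ with
$\zeta\in\R^{k-1}$. We have
\[
t^{-d}p(tU(\zeta,1))=f(U(\zeta,1))+q_t(\zeta),
\]
where $q_t$ has degree at most $d$ and its coefficients tend to zero as
$t\to\infty$. By~(\ref{eq:margin}) and~(\ref{eq:Hf0}), the Hessian of this
polynomial in $\zeta$, evaluated as a quadratic form at $y\in\R^{k-1}$, is
the sum of an sos polynomial and
\begin{equation}\label{eq:interior}
\tfrac d2(1+\|\zeta\|^2)^{r-1}\|y\|^2+y^TH_{q_t}(\zeta)y.
\end{equation}
Both terms in~(\ref{eq:interior}) are quadratic forms in the monomials
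$\zeta^\alpha y_i$ with $|\alpha|\leq r-1$. The first has a positive
definite diagonal Gram matrix. The second has a Gram matrix that can be
chosen linearly in $q_t$, and that therefore tends to zero. So
(\ref{eq:interior}) is sos for large $t$. For such $t$, the polynomial $p$
is sos-convex on the affine subspace
$\{tU(\zeta,1)\ |\ \zeta\in\R^{k-1}\}$, whose dimension is
$k-1\geq cn^{2/d}$.
\end{proof}

\section{Concluding remarks and an open problem}\label{sec:conclusion}

In fixed even degree $d\geq4$, convexity in $n$ variables guarantees
sos-convexity in a number of variables of order $n^{2/d}$, and in no more.
The order is unchanged if we only ask that a convex form become sos on the
subspace. This is because the examples of Theorem~\ref{thm:convex.ex}
already fail this weaker requirement.

For nonnegative forms, we have proved only upper bounds.
Theorem~\ref{thm:convex.ex} gives $\kappa_P(n,d)\leq Cn^{2/d}$ for all even
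$d\geq4$, and Theorem~\ref{thm:psd.ex} lowers the exponent when $d\geq12$.
We do not claim that the latter exponent is optimal, and we leave open the
problem to \emph{determine the order of growth of $\kappa_P(n,d)$}. In
particular, we do not know whether $\kappa_P$ and $\kappa_C$ have the same
order for $d=4,6,8,10$. The first case asks whether every nonnegative
quartic form in $n$ variables is a sum of squares on some subspace of
dimension at least $c\sqrt n$.

\end{document}
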